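# Poisson Source Localization by Arbitrary Sensor Networks. Change-Point Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source of unknown position emits a Poisson signal with a discontinuous front, which is recorded in noise by a network of sensors. We allow any number of sensors, any positions and any levels of signal and noise. The maximum likelihood estimator is shown to satisfy an exponential inequality whose constants depend on none of these, and which is optimal up to constants. This gives necessary and sufficient conditions for consistency and for any prescribed rate. For sequences of networks we obtain the limit distribution of the Bayesian estimator and the convergence of its moments. We prove its asymptotic efficiency at interior points where the fronts are asymptotically flat, and we describe the limit of the maximum likelihood estimator. The results cover many weak sensors, vanishing noise, aligned sensors and a source located at a sensor.

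**Key words:** Inhomogeneous Poisson process, change-point, source localization, sensor network, Bayesian estimator, maximum likelihood estimator, asymptotic efficiency.

## 1 Introduction

This work concerns the recovery of the position of a source from the moments at which its signal reaches several sensors. When the signal is a flow of particles or photons, each record is a Poisson process whose intensity jumps at the moment of arrival. A network may consist of a few precise instruments or of many cheap ones, none of which can detect the arrival alone. The sensors may also stand along a road, or next to the source. It is natural to ask for one theory covering all these situations.

The estimation of a single jump time is classical, see Ibragimov and Khasminskii [12] and Kutoyants [14]. The localization problem was studied by Farinetto, Kutoyants and Top [11] for three fixed, non-aligned sensors separated from the source, with signal and noise both proportional to $n$. Their main theorem states that the Bayesian estimator (BE) converges at rate $n$, with all moments, and is asymptotically efficient. They leave open the maximum likelihood estimator (MLE), because the likelihood jumps along curves, and the case of a signal much stronger than the noise.

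Smooth and cusp-type fronts were treated by Chernoyarov and Kutoyants [8] and by Chernoyarov, Dachian and Kutoyants [7]. Later works consider an unknown moment of emission [2, 5], two sources [6] and a misspecified model [9]. To our knowledge, the change-point results in this literature are all asymptotic and concern a fixed network and a fixed signal-to-noise ratio. The closest result with a varying ratio is that of Dachian and Yang [10]. For a scalar change point, they showed that a vanishing jump turns the Poisson limit into a Brownian one.

We remove the restrictions on the network. Theorem 1 is a finite-sample bound for the MLE, with a matching lower bound, that requires no identifiability condition. Theorems 2 and 3 give the lower bound, the limit law and the efficiency of the BE for sequences of networks. They contain the two theorems of [11] as the case of a limit measure with three atoms. Theorem 4 gives the limit of the MLE. An unknown moment of emission is treated in Section 6.

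The key step is a geometric inequality valid for all networks (Lemma 1). It bounds the capacity function, in the sense of Alexander [1], of the family of fronts. Its proof uses Auerbach's maximal determinant argument, in the spirit of the sensitivity bounds of Langberg and Schulman [15]. The passage from local entropy to the MLE follows the usual scheme, see Birgé and Massart [3]. The treatment of the BE and of the lower bound follows [12] and [11], with Le Cam's Hellinger transforms [16] in place of characteristic functions.

## 2 Statement of the problem

The source is at an unknown point $\vartheta$ of a compact set $\Theta\subset\mathbb R^d$. The plane is the case $d=2$. The sensors are at known points $s_1,\dots,s_k$. We choose units in which the speed of propagation and the duration of observation equal 1. The arrival times are $\tau_j(\vartheta)=|\vartheta-s_j|$, and we suppose that $\tau_j\le1$ on $\Theta$.

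We observe independent Poisson processes $X_1,\dots,X_k$ with intensities
$$\lambda_j(\vartheta,t)=b_j+a_j\,g_j\big(t-\tau_j(\vartheta)\big),\qquad 0\le t\le1. \tag{1}$$
The levels $a_j>0$, $b_j\ge0$ and the shapes $g_j$ are known. We have $g_j(t)=0$ for $t<0$ and, for some $K\ge1$,
$$g_j(0)=1,\qquad K^{-1}\le g_j(t)\le K,\qquad |g_j(t)-g_j(t')|\le K|t-t'|,\qquad t,t'\ge0. \tag{2}$$
We call such a model a *network*. Only $d$ and $K$ are fixed. The model of [11] has $d=2$, $k=3$, $a_j=n\lambda_1$, $b_j=n\lambda_0$ and a common $C^2$ shape.

Let $t_{ij}$ be the events of $X_j$. For any intensities $\mu=(\mu_j)$ put
$$L(\mu)=\prod_{i,j}\mu_j(t_{ij})\,\exp\Big\{-\sum_j\int\mu_j(t)\,dt\Big\},\qquad L(\vartheta)=L\big(\lambda(\vartheta,\cdot)\big).$$
The function $L(\vartheta)$ is upper semicontinuous. The MLE $\hat\vartheta$ is any measurable maximizer of it on $\Theta$. The BE with prior weight $p>0$ is
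$$\tilde\vartheta=\int_\Theta\vartheta\,p(\vartheta)L(\vartheta)\,d\vartheta\Big/\int_\Theta p(\vartheta)L(\vartheta)\,d\vartheta .$$

We describe a sensor by its *information* $h_j$ and its *contrast* $q_j$:
$$h_j=\big(\sqrt{a_j+b_j}-\sqrt{b_j}\big)^2,\qquad q_j=1-\sqrt{b_j/(a_j+b_j)}\in(0,1].$$
They satisfy
$$(a_j+b_j)q_j^2=h_j,\qquad a_jq_j=(2-q_j)h_j. \tag{3}$$
Three types of sensors may be present in one network.

- **Weak signal.** The contrast is close to 0, and the log-likelihood makes many small jumps.
- **Comparable signal and noise.** The contrast stays inside $(0,1)$, as in [11].
- **Dominant signal.** The contrast is close to 1. If $b_j=0$, the laws of the observations are not equivalent.

The natural distance between two positions is
$$H(\vartheta,\vartheta')=\sum_{j=1}^k h_j\,|\tau_j(\vartheta)-\tau_j(\vartheta')|,\qquad \vartheta,\vartheta'\in\mathbb R^d.$$
For a hyperplane $\ell$ put $W(\ell)=\sum_jh_j\operatorname{dist}(s_j,\ell)$, and call $W=\inf_\ell W(\ell)$ the *width* of the network. On the plane, $W>0$ means that the sensors are not aligned.

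Let $\ell$ be the perpendicular bisector of two distinct points $\vartheta,\vartheta'\in\Theta$. Then $|\tau_j(\vartheta)^2-\tau_j(\vartheta')^2|=2|\vartheta-\vartheta'|\operatorname{dist}(s_j,\ell)$ and $|\vartheta-\vartheta'|\le\tau_j(\vartheta)+\tau_j(\vartheta')\le2$. Hence
$$|\vartheta-\vartheta'|\,W(\ell)\le H(\vartheta,\vartheta')\le2W(\ell). \tag{4}$$

## 3 Main results

We begin with the result that holds for every network.

**Theorem 1.** *There are constants $C,c>0$, depending only on $d$ and $K$, with the following properties.*

*(a) If $\Theta$ is connected and $0<x\le\frac12\max_{\Theta\times\Theta}H$, then every estimator $\bar\vartheta$ satisfies*
$$\sup_{\vartheta\in\Theta}\mathbf P_\vartheta\big(H(\bar\vartheta,\vartheta)\ge x\big)\ge\tfrac14e^{-Cx}.$$

*(b) For all $x\ge0$,*
$$\sup_{\vartheta\in\Theta}\mathbf P_\vartheta\big(H(\hat\vartheta,\vartheta)\ge x\big)\le Ce^{-cx}.$$
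*In particular, $\mathbf P_\vartheta(W|\hat\vartheta-\vartheta|\ge x)\le Ce^{-cx}$ for all $\vartheta\in\Theta$.*

From now on we consider a sequence of networks indexed by $n$. All of $\Theta,k,s_j,a_j,b_j,g_j$ may depend on $n$, and we often omit this index.

**Corollary 1.** *(a) Uniformly consistent estimators exist if and only if, for every $\delta>0$, $W_n(\ell)\to\infty$ uniformly over the bisectors $\ell$ of pairs of points of $\Theta_n$ at distance at least $\delta$.*

*(b) Let $r_n>0$. Estimators with $\sup_{\Theta_n}\mathbf E_\vartheta|\bar\vartheta_n-\vartheta|^p=O(r_n^p)$ for all $p>0$ exist if and only if, for every $\varepsilon>0$,*
$$\sup_{\vartheta,\vartheta'\in\Theta_n}|\vartheta-\vartheta'|\,e^{-\varepsilon H_n(\vartheta,\vartheta')}=O(r_n).$$

*In both cases the MLE has the property whenever some estimator has it.*

We turn to limit distributions. Let $\vartheta_n\in\Theta_n$ be the true positions, and let $\varphi_n$ be invertible matrices with $\|\varphi_n\|\to0$. Write
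$$\vartheta_{n,u}=\vartheta_n+\varphi_nu,\qquad \mathbb U_n=\{u:\vartheta_{n,u}\in\Theta_n\},\qquad H_n(u)=H_n(\vartheta_n,\vartheta_{n,u}),$$
and $B_R=\{u:|u|\le R\}$. The prior weights are supposed equicontinuous and bounded between two positive constants.

**Conditions $\mathcal S$.**

$\mathcal S_1$. *There is a closed convex set $\mathbb U$ with nonempty interior such that, for each $R$, $\mathbb U_n\cap B_R=\mathbb U\cap B_R$ for large $n$.*

$\mathcal S_2$. $\sup_{|u|\le1}H_n(u)=O(1)$.

$\mathcal S_3$. *For every $\varepsilon>0$, $\sup_{u\in\mathbb U_n}|u|\,e^{-\varepsilon H_n(u)}=O(1)$.*

The last two conditions say that $\varphi_n$ is the correct normalization. Condition $\mathcal S_3$ is the local form of the condition in Corollary 1(b).

Introduce
$$w_j=\max_{|u|\le1}|\tau_j(\vartheta_{n,u})-\tau_j(\vartheta_n)|,\qquad f_j(u)=\frac{\tau_j(\vartheta_{n,u})-\tau_j(\vartheta_n)}{w_j},\qquad \Pi_n=\sum_jh_jw_j\,\delta_{(f_j,q_j)}.$$
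Let $\mathcal F$ be the set of convex functions on $\mathbb R^d$ with $|f(u)|\le\max(|u|,|u|^2)$. It is compact for locally uniform convergence. By Lemma 5 below, the $\Pi_n$ are measures of bounded mass on $\mathcal F\times[0,1]$. Thus every subsequence has a further subsequence along which they converge weakly, and the assumption $\Pi_n\Rightarrow\Pi$ only selects the limit.

For $0<\alpha<1$ put
$$J_q(\alpha)=\frac{\alpha+(1-\alpha)(1-q)^2-(1-q)^{2(1-\alpha)}}{q^2},\qquad J_0(\alpha)=2\alpha(1-\alpha),$$
and let $J_q(0)=J_q(1)=0$. For each $\alpha$ this is continuous in $q\in[0,1]$. The limit likelihood ratio is the nonnegative field $Z(u)$, $u\in\mathbb U$, determined by
$$\mathbf E\prod_{i=1}^mZ(u_i)^{\alpha_i}=\exp\Big\{-\int\Psi\,d\Pi\Big\},\qquad \Psi(f,q)=\int_{\mathbb R}J_q\Big(\sum_{i=0}^m\alpha_i\mathbf 1_{\{f(u_i)\le y\}}\Big)dy. \tag{5}$$
Here $u_0=0$, all $\alpha_i>0$ and $\alpha_0+\dots+\alpha_m=1$. Existence and uniqueness in law are part of Lemma 6. For a measurable version of $Z$ we set
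$$\tilde\zeta=\int_{\mathbb U}uZ(u)\,du\Big/\int_{\mathbb U}Z(u)\,du .$$

Computing the left side of (5) identifies $Z$ in the basic cases.

- If $\Pi$ has finitely many atoms $(f_i,q_i)$, with masses $\pi_i$ and $q_i>0$, then $\ln Z(u)=\sum_iY_{q_i}(\pi_if_i(u))$ with independent terms. Here
$$Y_q(x)=\frac{2-q}{q}\,x+2\ln(1-q)\Big[N_+\Big(\frac{x_+}{q^2}\Big)-N_-\Big(\frac{(1-q)^2x_-}{q^2}\Big)\Big],$$
where $N_\pm$ are independent standard Poisson processes, $x_\pm=\max(\pm x,0)$ and $\infty\cdot0=0$.
- If $\Pi$ is carried by $\{q=0\}$, then $\ln Z$ is Gaussian. Its mean is $-2\int|f(u)|\,d\Pi$, and its increments have variance $4\int|f(u)-f(v)|\,d\Pi$.
- If $\Pi$ is carried by $\{q=1\}$, take a Poisson process of points $(f,y)$ with intensity $\Pi\otimes dy$, $y>0$. Then $Z(u)=\exp\int f(u)\,d\Pi$ on the intersection of the convex sets $\{f\le y\}$, and $Z=0$ elsewhere.

We call the limit *flat* if $\mathbb U=\mathbb R^d$ and $\Pi$-almost every $f$ is linear. In the next statements $\Gamma_n\to\Gamma$ are arbitrary matrices. The choice $\Gamma_n=\varphi_n/\|\varphi_n\|$, along a subsequence if necessary, gives the Euclidean loss. Put
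$$\mathcal R_n(\bar\vartheta_n,R)=\sup_{|u|\le R}\mathbf E_{\vartheta_{n,u}}\big|\Gamma_n\varphi_n^{-1}(\bar\vartheta_n-\vartheta_{n,u})\big|^2 .$$

**Theorem 2.** *Suppose that conditions $\mathcal S$ hold, $\Pi_n\Rightarrow\Pi$ and the limit is flat. Then*
$$\lim_{R\to\infty}\ \liminf_{n\to\infty}\ \inf_{\bar\vartheta_n}\mathcal R_n(\bar\vartheta_n,R)\ge\mathbf E|\Gamma\tilde\zeta|^2 .$$

**Definition 1.** *In this setting, $\vartheta_n^*$ is called asymptotically efficient if $\mathcal R_n(\vartheta_n^*,R)\to\mathbf E|\Gamma\tilde\zeta|^2$ for all $R$ and all $\Gamma_n\to\Gamma$.*

**Theorem 3.** *Suppose that conditions $\mathcal S$ hold and $\Pi_n\Rightarrow\Pi$. Then, for every $p>0$,*
$$\varphi_n^{-1}(\tilde\vartheta_n-\vartheta_n)\Longrightarrow\tilde\zeta,\qquad \mathbf E_{\vartheta_n}|\varphi_n^{-1}(\tilde\vartheta_n-\vartheta_n)|^p\longrightarrow\mathbf E|\tilde\zeta|^p<\infty .$$
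*If the limit is flat, the BE is asymptotically efficient.*

Let $\mathbb D=\mathbb U\cap\mathbb Q^d$ and $Z^*(u)=\inf_{\delta>0}\sup\{Z(v):v\in\mathbb D,\ |v-u|<\delta\}$. Denote by $\mathcal M$ the set of maximizers of $Z^*$ on $\mathbb U$.

**Theorem 4.** *Suppose that conditions $\mathcal S$ hold and $\Pi_n\Rightarrow\Pi$. Then $\hat u_n=\varphi_n^{-1}(\hat\vartheta_n-\vartheta_n)$ has bounded moments of every order. The set $\mathcal M$ is a.s. nonempty and compact, and for every closed set $F$*
$$\limsup_{n\to\infty}\mathbf P_{\vartheta_n}(\hat u_n\in F)\le\mathbf P(\mathcal M\cap F\ne\varnothing).$$
*If $\mathcal M$ is a.s. a single point $\hat\zeta$, then $\hat u_n\Rightarrow\hat\zeta$ and all moments converge.*

Conditions $\mathcal S$ and flatness can be checked without knowing $\varphi_n$. Put $\rho_j=|\vartheta_n-s_j|$.

**Proposition 1.** *Suppose that $\sup_{\vartheta\in\Theta_n}|\vartheta-\vartheta_n|e^{-\varepsilon H_n(\vartheta,\vartheta_n)}=O(r_n)$ for every $\varepsilon>0$. This holds with $r_n=1/W_n$ whenever $W_n>0$. Suppose also that*
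$$\frac{\operatorname{dist}(\vartheta_n,\partial\Theta_n)}{r_n}\to\infty,\qquad \kappa_n=\sum_jh_j\min\Big(r_n,\frac{r_n^2}{\rho_j}\Big)\to0 .$$
*Then conditions $\mathcal S$ hold for suitable $\varphi_n$, and every subsequential limit is flat.*

For example, let the source stay at a fixed distance from the sensors and from the boundary. Then the single condition $\sum_jh_j=o(W_n^2)$ gives the efficiency of the BE. It imposes nothing on the number of sensors or on their contrasts.

## 4 Proofs

Until the end of the proof of Theorem 1, the constants $C,c>0$ depend only on $d$ and $K$. Suprema over Borel sets are measurable for the completed probability.

Let $\mu^0$ be the true intensity, $\alpha_i>0$ and $\sum_{i=0}^m\alpha_i=1$. The exponential formula for Poisson processes gives
$$\mathbf E\prod_{i=1}^m\Big(\frac{L(\mu^i)}{L(\mu^0)}\Big)^{\alpha_i}=\exp\Big\{-\sum_j\int\Big[\sum_{i=0}^m\alpha_i\mu^i_j-\prod_{i=0}^m(\mu_j^i)^{\alpha_i}\Big]dt\Big\}. \tag{6}$$
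No absolute continuity is needed here. In particular, the Hellinger affinity of two laws is $e^{-\mathcal H/2}$, where $\mathcal H(\mu,\mu')=\sum_j\int(\sqrt{\mu_j}-\sqrt{\mu'_j})^2dt$.

The function $x\mapsto\sqrt{b_j+a_jx}-\sqrt{b_j}$ is increasing and concave. It vanishes at 0 and equals $\sqrt{h_j}$ at 1. Therefore
$$\sqrt{\lambda_j(\vartheta,t)}=\sqrt{b_j}+\sqrt{h_j}\,\psi_j(t-\tau_j(\vartheta)), \tag{7}$$
where $\psi_j$ vanishes on $(-\infty,0)$ and satisfies (2) with $K^2$ in place of $K$. Integrating separately between the two arrival times and after them, we obtain
$$cH(\vartheta,\vartheta')\le\mathcal H\big(\lambda(\vartheta,\cdot),\lambda(\vartheta',\cdot)\big)\le CH(\vartheta,\vartheta'),\qquad\vartheta,\vartheta'\in\Theta. \tag{8}$$
Similarly, if $|\tau_j(\vartheta)-\tau_j(\vartheta_1)|\le\delta_j$ for all $\vartheta$ in a set $A\subset\Theta$, then
$$\int\Big[\sup_A\lambda_j(\vartheta,t)-\inf_A\lambda_j(\vartheta,t)\Big]dt\le Ca_j\delta_j. \tag{9}$$

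We use three standard facts on Vapnik–Chervonenkis (VC) classes [17, Sections 2.2 and 2.6].

- **(V1)** Sets defined by a bounded number of inequalities $\phi\ge0$, with $\phi$ in a linear space of bounded dimension, form a VC class of bounded index.
- **(V2)** For any probability $Q$ and $0<\varepsilon<1$, a VC class is covered by $C\varepsilon^{-C}$ balls of radius $\varepsilon$ in $L_1(Q)$.
- **(V3)** For a VC class $\mathcal E$, points $z_l$, reals $c_l$, independent random signs $\epsilon_l$ and $\gamma>0$,
$$\mathbf E\exp\Big\{\gamma\sup_{E\in\mathcal E}\Big|\sum_l\epsilon_lc_l\mathbf 1_E(z_l)\Big|\Big\}\le C\exp\Big\{C\gamma^2\sum_lc_l^2\Big\}.$$

The constants depend only on the index. Fact (V3) is Dudley's entropy bound in the sub-Gaussian norm, combined with (V2). By (V1), these facts apply to the sets
$$E(\vartheta)=\{(j,t):t\ge\tau_j(\vartheta)\}=\{(j,t):t\ge0,\ t^2-|s_j|^2+2\langle\vartheta,s_j\rangle-|\vartheta|^2\ge0\}.$$

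The first lemma allows us to exchange the supremum over positions with the sum over sensors.

**Lemma 1.** *For any $\vartheta_1\in\mathbb R^d$ and any nonempty bounded set $A\subset\mathbb R^d$,*
$$\sum_jh_j\sup_{\vartheta\in A}|\tau_j(\vartheta)-\tau_j(\vartheta_1)|\le(6d+8)\sup_{\vartheta\in A}H(\vartheta,\vartheta_1).$$

**Proof.** We may suppose that $\vartheta_1=0$ and that $A$ is compact. Write $x=\sup_AH(\cdot,0)$ and $\Delta_j(\vartheta)=|\vartheta-s_j|-|s_j|$. Let $\vartheta^*$ be a point of $A$ of maximal norm $R$. We may suppose $R>0$.

If $|s_j|\le R/4$, then $\Delta_j(\vartheta^*)\ge R/2$, while $\sup_A|\Delta_j|\le R$. These sensors contribute at most $2H(\vartheta^*,0)\le2x$.

For the other sensors, $|s_j|\le|\vartheta-s_j|+|s_j|\le6|s_j|$ on $A$. Hence
$$|\Delta_j(\vartheta)|\le|P_\vartheta(j)|\le6|\Delta_j(\vartheta)|,\qquad\text{where } P_\vartheta(j)=\frac{|\vartheta|^2-2\langle\vartheta,s_j\rangle}{|s_j|}.$$
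The vectors $P_\vartheta$, $\vartheta\in A$, indexed by these sensors, span a space of dimension $r\le d+1$. Choose among them a basis $P^1,\dots,P^r$ whose determinant has maximal absolute value. By Cramer's rule every $P_\vartheta$ has coordinates in $[-1,1]$ in this basis. Thus $\sup_A|\Delta_j|\le\sum_i|P^i(j)|$, and these sensors contribute at most $6(d+1)x$. ∎

**Lemma 2.** *For $x\ge1$, a Borel set $A\subset\Theta$ on which $H(\cdot,\vartheta_0)\le x$ can be split into at most $Cx^C$ Borel sets of $H$-diameter at most 1.*

**Proof.** Put $\delta_j=\sup_A|\tau_j-\tau_j(\vartheta_0)|$. Equip the set $\{(j,t):|t-\tau_j(\vartheta_0)|\le\delta_j\}$ with the measure $h_j\,dt$. Its total mass is at most $Cx$ by Lemma 1. For $\vartheta,\vartheta'\in A$, the measure of $E(\vartheta)\triangle E(\vartheta')$ equals $H(\vartheta,\vartheta')$. Normalize this measure and apply (V2). ∎

**Lemma 3.** *Let $0<\eta\le1/2$, and let $L_\eta$ be the likelihood of the sensors with $q_j\le\eta$. Let $A\subset\Theta$ be a Borel set, $\vartheta_1\in A$, and $H(\cdot,\vartheta_1)\le\delta$ on $A$. Then $\Omega=\sup_A|\ln L_\eta(\vartheta)-\ln L_\eta(\vartheta_1)|$ satisfies*
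$$\mathbf E_{\vartheta_0}e^{\Omega/\eta}\le Ce^{C\delta/\eta^2}\qquad\text{for all }\vartheta_0\in\Theta .$$

**Proof.** All sums are over the sensors with $q_j\le\eta$, for which $a_j/b_j\le8q_j$. Put $\delta_j=\sup_A|\tau_j-\tau_j(\vartheta_1)|$. By Lemma 1, $\sum h_j\delta_j\le C\delta$.

The mean of $\ln L_\eta(\vartheta)$ is $\sum\int[\lambda_j(\vartheta_0,t)\ln\lambda-\lambda]\,dt$, evaluated at $\lambda=\lambda_j(\vartheta,t)$. For $\lambda\in[b_j,b_j+Ka_j]$, the derivative of the bracket in $\lambda$ is at most $8Kq_j$ in absolute value. By (9) and (3), the mean varies on $A$ by at most $C\sum q_ja_j\delta_j\le C\delta$.

For the centered part, put $G_j=\ln(1+a_jg_j/b_j)$. For $t\le1$ we have
$$G_j(t)=c_j(0)\mathbf 1_{\{t\ge0\}}+\int_0^1c_j(y)\mathbf 1_{\{t\ge y\}}dy,$$
where $c_j(0)=G_j(0)$, $c_j(y)=G_j'(y)$ for almost all $y>0$, and $|c_j|\le Cq_j$. The centered part of $\ln L_\eta(\vartheta)-\ln L_\eta(\vartheta_1)$ is therefore $M_0(\vartheta)+\int_0^1M_y(\vartheta)\,dy$, with
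$$M_y(\vartheta)=\sum c_j(y)\int\big(\mathbf 1_{E(\vartheta)}-\mathbf 1_{E(\vartheta_1)}\big)(j,t-y)\,\big[dX_j(t)-\lambda_j(\vartheta_0,t)\,dt\big].$$
By Jensen's inequality it suffices to bound $\mathbf E\exp\{2\eta^{-1}\sup_A|M_y|\}$ uniformly in $y$.

Again by Jensen's inequality, we may replace the compensator by an independent copy $X'$ of $X$. The difference $X-X'$ is a Poisson process of doubled intensity whose points carry independent random signs. Only the points with $|t-y-\tau_j(\vartheta_1)|\le\delta_j$ matter. Their numbers $N_j$ are independent Poisson variables, and $\mathbf EN_j\le Ch_j\delta_j/q_j^2$ by (3). Applying (V3) conditionally on the points, we get the bound
$$C\,\mathbf E\exp\Big\{\frac C{\eta^2}\sum q_j^2N_j\Big\}=C\exp\Big\{\sum\big(e^{Cq_j^2/\eta^2}-1\big)\mathbf EN_j\Big\}\le C\exp\Big\{\frac{C'}{\eta^2}\sum h_j\delta_j\Big\},$$
since $q_j\le\eta$. ∎

**Lemma 4.** *For all $\vartheta_0\in\Theta$ and $x\ge0$,*
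$$\mathbf E_{\vartheta_0}\sup_{\vartheta\in\Theta:\,H(\vartheta,\vartheta_0)\ge x}\Big(\frac{L(\vartheta)}{L(\vartheta_0)}\Big)^{1/4}\le Ce^{-cx}.$$

**Proof.** Let $A\subset\Theta$ have $H$-diameter at most 1, and let $\vartheta_1\in A$. Put $\mu_j=\lambda_j(\vartheta_1,\cdot)$ if $q_j\le1/2$, and $\mu_j=\sup_A\lambda_j(\vartheta,\cdot)$ otherwise. In the second case $a_j\le4h_j$. So (9) and Lemma 1 give
$$\sum_{q_j>1/2}\int[\mu_j(t)-\lambda_j(\vartheta,t)]\,dt\le C,\qquad\vartheta\in A .$$
This has two consequences. First, $\sup_AL(\vartheta)\le Ce^{\Omega}L(\mu)$, with $\Omega$ as in Lemma 3 for $\eta=1/2$. Second, $\mathcal H(\mu,\lambda(\vartheta_1,\cdot))\le C$. By the triangle inequality and (8),
$$\mathcal H(\mu,\lambda(\vartheta_0,\cdot))\ge cH(\vartheta_1,\vartheta_0)-C.$$
The Cauchy–Schwarz inequality, Lemma 3 and (6) now yield
$$\mathbf E\sup_A\Big(\frac{L(\vartheta)}{L(\vartheta_0)}\Big)^{1/4}\le C\big(\mathbf Ee^{\Omega/2}\big)^{1/2}\Big(\mathbf E\sqrt{L(\mu)/L(\vartheta_0)}\Big)^{1/2}\le Ce^{-cH(\vartheta_1,\vartheta_0)}.$$
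By Lemma 2, the shell $\{i\le H(\cdot,\vartheta_0)<i+1\}$ is a union of at most $C(i+1)^C$ such sets. Sum over these sets and over $i\ge\lfloor x\rfloor$. ∎

**Proof of Theorem 1.** Since $L(\hat\vartheta)\ge L(\vartheta_0)$, part (b) follows from Lemma 4, Markov's inequality and (4).

For (a), recall Le Cam's inequality $\int\min(dP,dQ)\ge\frac12(\int\sqrt{dP\,dQ})^2$. Together with (8) it gives, for any pseudometric $\varrho$, any $\vartheta_0,\vartheta_1\in\Theta$ and any estimator,
$$\max_{i=0,1}\mathbf P_{\vartheta_i}\Big(\varrho(\bar\vartheta,\vartheta_i)\ge\tfrac12\varrho(\vartheta_0,\vartheta_1)\Big)\ge\tfrac14e^{-CH(\vartheta_0,\vartheta_1)}. \tag{10}$$
Take $\varrho=H$ and a pair with $H(\vartheta_0,\vartheta_1)=2x$, which exists by connectedness. ∎

**Proof of Corollary 1.** In (a), sufficiency follows from Theorem 1(b) and the left inequality in (4). Necessity follows from (10) for the Euclidean distance and the right inequality in (4).

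In (b), the condition gives $|\hat\vartheta_n-\vartheta|\le C_\varepsilon r_ne^{\varepsilon H_n(\hat\vartheta_n,\vartheta)}$, and we apply Theorem 1(b) with $p\varepsilon<c$. Conversely, the moment bound and (10) give $|\vartheta-\vartheta'|^pe^{-CH_n(\vartheta,\vartheta')}\le C_pr_n^p$, and we take $p=C/\varepsilon$. ∎

In Lemmas 5–7 and the proofs of Theorems 2–4, conditions $\mathcal S$ are in force and $n$ is large. Constants may depend on the sequence of networks and on fixed bounded sets, but not on $n$. The normalized likelihood ratio is
$$Z_n(u)=L(\vartheta_{n,u})/L(\vartheta_n),\qquad u\in\mathbb U_n .$$
By $\mathcal S_3$, $|u|\ge R$ implies $H_n(u)\ge\varepsilon^{-1}\ln(R/C_\varepsilon)$. Hence Lemma 4 gives, for all $p>0$ and $R\ge1$,
$$\mathbf E\sup_{\mathbb U_n}Z_n^{1/4}\le C,\qquad \mathbf E\sup_{u\in\mathbb U_n,\,|u|\ge R}Z_n(u)^{1/4}\le C_pR^{-p}. \tag{11}$$

**Lemma 5.** *We have $f_j\in\mathcal F$, $\max_jw_j\to0$ and $\sum_jh_jw_j\le C$. Moreover, for $u,v\in B_R$,*
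$$|\tau_j(\vartheta_{n,u})-\tau_j(\vartheta_{n,v})|\le C_Rw_j|u-v|. \tag{12}$$

**Proof.** Clearly $w_j\le\|\varphi_n\|$. The bound on the sum follows from Lemma 1 and $\mathcal S_2$.

Take $\vartheta_n=0$, and put $\rho=|s_j|$ and $\Delta(z)=|z-s_j|-\rho$. Then $\Delta(z)(\Delta(z)+2\rho)=|z|^2-2\langle z,s_j\rangle$, and $y(y+2\rho)$ increases for $y\ge-\rho$. Let $M=\max(\Delta(z),\Delta(-z))\ge0$. For $t\ge1$,
$$\Delta(tz)\big(\Delta(tz)+2\rho\big)\le t^2\big(|z|^2+2|\langle z,s_j\rangle|\big)=t^2M(M+2\rho)\le t^2M(t^2M+2\rho).$$
So $\Delta(tz)\le t^2M$, which gives $f_j(u)\le|u|^2$ for $|u|\ge1$. Convexity gives $f_j(u)\le|u|$ for $|u|\le1$, and $f_j(u)\ge-f_j(-u)$ for all $u$. Thus $f_j\in\mathcal F$. Finally, uniformly bounded convex functions on $B_{2R}$ are uniformly Lipschitz on $B_R$. ∎

**Lemma 6.** *Let $\Pi_n\Rightarrow\Pi$. There is a field $Z$ satisfying (5), unique in law, and the finite-dimensional distributions of $Z_n$ converge to those of $Z$. Moreover,*
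$$\mathbf E|Z_n(u)-Z_n(v)|\le C_R|u-v|^{1/2},\qquad u,v\in\mathbb U\cap B_R, \tag{13}$$
*and the same bound holds for $Z$.*

**Proof.** Apply (6) with $\mu^i=\lambda(\vartheta_{n,u_i},\cdot)$. For sensor $j$ the integrand is
$$F(x)=\sum_i\alpha_ix_i^2-\prod_ix_i^{2\alpha_i},\qquad x_i=\sqrt{\lambda_j(\vartheta_{n,u_i},t)} .$$
Call the index $i$ active if $t\ge\tau_j(\vartheta_{n,u_i})$. An active coordinate lies in $[\sqrt{b_j+a_j/K},\sqrt{b_j+Ka_j}]$. In this range $\max_lx_l\le Kx_i$, and so
$$|\partial_iF(x)|=\frac{2\alpha_i}{x_i}\Big|x_i^2-\prod_lx_l^{2\alpha_l}\Big|\le4K\big(\max_lx_l-\min_lx_l\big).$$

By (12), the $m+1$ arrival times lie in an interval of length at most $Cw_j$. We distinguish three ranges of $t$.

- Before the first arrival, $F=0$.
- After the last arrival all indices are active, and $\max x_l-\min x_l\le C\sqrt{h_j}\,w_j$ by (7). Since $F$ vanishes on the diagonal, $F\le Ch_jw_j^2$.
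- In between, $\max x_l-\min x_l\le C\sqrt{h_j}$, and the active coordinates are within $C\sqrt{h_j}\,w_j$ of $\sqrt{a_j+b_j}$. Replacing them by this value changes $F$ by at most $Ch_jw_j$. By (3) the result is $h_jJ_{q_j}(\alpha)$, where $\alpha$ is the sum of the active $\alpha_i$.

The substitution $t=\tau_j(\vartheta_n)+w_jy$ therefore gives
$$-\ln\mathbf E\prod_iZ_n(u_i)^{\alpha_i}=\int\Psi\,d\Pi_n+O\Big(\sum_jh_jw_j^2\Big). \tag{14}$$
The remainder tends to zero by Lemma 5. Also,
$$\Psi(f,q)=\sum_SJ_q\Big(\sum_{i\in S}\alpha_i\Big)\Big(\min_{i\notin S}f(u_i)-\max_{i\in S}f(u_i)\Big)_+,$$
where $S$ runs over the nonempty proper subsets of $\{0,\dots,m\}$. So $\Psi$ is continuous on $\mathcal F\times[0,1]$, and (14) converges to $\int\Psi\,d\Pi$.

Since $\mathbf EZ_n(u)\le1$, the vectors $(Z_n(u_i))_i$ are tight and the products in (14) are uniformly integrable. Every limit law thus satisfies (5) for each subset $I$ of the coordinates. These identities give, on an open set, the Laplace transform of the law of $(\ln z_i)_{i\in I}$ restricted to $\{z_i>0,\ i\in I\}$. They therefore determine all probabilities $\mathbf P(z_i>x_i,\ i\in I)$ with $x_i\ge0$, and hence the law. The limit laws are consistent and define $Z$.

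The left side of (13) is at most the $L_1$ distance between the two laws of the observations. This distance is at most $2\sqrt{\mathcal H}$, so (8) and Lemma 5 give (13). The bound passes to $Z$ by Fatou's lemma. In particular, $Z$ has a measurable version. ∎

**Proof of Theorem 3.** We have
$$\tilde u_n:=\varphi_n^{-1}(\tilde\vartheta_n-\vartheta_n)=\int_{\mathbb U_n}u\,p_n(u)Z_n(u)\,du\Big/\int_{\mathbb U_n}p_n(u)Z_n(u)\,du .$$
Here $p_n(u)=p(\vartheta_{n,u})/p(\vartheta_n)$ is bounded between positive constants and tends to 1 locally uniformly.

By (13), integrals over bounded parts of $\mathbb U$ are approximated in $L_1$ by Riemann sums, uniformly in $n$. By Lemma 6 they converge jointly in law to the corresponding integrals of $Z$.

Let $T_n(R)$ be the integral of $|u|Z_n(u)$ over $\mathbb U_n\setminus B_R$. Splitting into dyadic annuli and using (11), we get for all $p>0$ and $R\ge1$
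$$\mathbf E\,T_n(R)^{1/4}\le C\sum_{i\ge0}(2^iR)^{(d+1)/4}\,\mathbf E\sup_{|u|\ge2^iR}Z_n(u)^{1/4}\le C_pR^{-p}.$$

For $0<t\le1$, the volume of $\mathbb U\cap B_t$ is at least $2ct^d$, because $\mathbb U$ is convex and contains 0. Since $Z_n(0)=1$, Markov's inequality and (13) give
$$\mathbf P\Big(\int_{\mathbb U\cap B_1}Z_n(u)\,du<ct^d\Big)\le Ct^{1/2}.$$

The last two bounds pass to $Z$. Hence $\tilde\zeta$ is well defined and $\tilde u_n\Rightarrow\tilde\zeta$. Furthermore $|\tilde u_n|\le R+CT_n(R)/\int_{\mathbb U\cap B_1}Z_n\,du$, so
$$\mathbf P(|\tilde u_n|>2R)\le Ct^{1/2}+C_pt^{-d/4}R^{-p}.$$
With $t=R^{-p/d}$ and $p$ arbitrary, all powers of $|\tilde u_n|$ are uniformly integrable. Thus the moments converge.

Suppose now that the limit is flat, and let $v_n\to v$ in $\mathbb R^d$. By Lemma 5 and the triangle inequality, conditions $\mathcal S$ also hold at the points $\vartheta_{n,v_n}$. For these points the main term of (14) equals
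$$\int\Psi\big(f(v_n+\cdot)-f(v_n),q\big)\,\Pi_n(df,dq).$$
The integrand converges uniformly to the same expression with $v$ in place of $v_n$, and that expression equals $\Psi(f,q)$ for linear $f$. So every subsequential limit field at $\vartheta_{n,v_n}$ is again $Z$. By the first part of the theorem, the risk of the BE at $\vartheta_{n,v_n}$ tends to $\mathbf E|\Gamma\tilde\zeta|^2$. Since $B_R$ is compact, this is efficiency. ∎

**Proof of Theorem 2.** Bound the supremum over $B_R$ from below by the average over $B_R$. The average risk is minimized by the BE for the uniform prior on $\vartheta_n+\varphi_nB_R$. Apply Theorem 3 with this parameter set and the true value $\vartheta_{n,Ry}$, where $|y|<1$. As we have just seen, the limit field is $Z$, now restricted to $R(B_1-y)$. Let $\tilde\zeta_{R,y}$ be the corresponding ratio of integrals. Fatou's lemma gives
$$\liminf_n\inf_{\bar\vartheta_n}\mathcal R_n(\bar\vartheta_n,R)\ge\frac1{\operatorname{vol}B_1}\int_{B_1}\mathbf E|\Gamma\tilde\zeta_{R,y}|^2\,dy .$$
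As $R\to\infty$, the sets $R(B_1-y)$ increase to $\mathbb R^d$, and $\tilde\zeta_{R,y}\to\tilde\zeta$ a.s. A second application of Fatou's lemma completes the proof. ∎

For the MLE we avoid tightness in a space of discontinuous fields. We compare the supremum of the likelihood with a finite maximum in a network whose fronts arrive slightly earlier.

**Lemma 7.** *Let $\Pi_n\Rightarrow\Pi$. For any finite family of bounded open sets $G$ meeting $\mathbb U$, the variables $\sup_{G\cap\mathbb U}Z_n$ converge jointly in law to $\sup_{G\cap\mathbb D}Z$.*

**Proof.** Extend the observations to $[-1,1]$ by adding independent noise of intensity $b_j$ on $[-1,0)$. This does not change $Z_n$.

Fix $G\subset B_R$ and $0<\delta\le1/4$, and put $\eta=\sqrt\delta$. Choose a $\delta$-net $S\subset G\cap\mathbb D$ of $G\cap\mathbb U$ with at most $C\delta^{-d}$ points. Let $\Omega$ be the supremum of $|\ln L_\eta(\vartheta_{n,u})-\ln L_\eta(\vartheta_{n,v})|$ over $v\in S$ and $u\in G\cap\mathbb U$ with $|u-v|\le\delta$. Lemmas 3 and 5 give $\mathbf Ee^{\Omega/\eta}\le C\delta^{-d}$. Hence
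$$\mathbf E\,\Omega\le C\sqrt\delta\ln(1/\delta).$$

Put $\delta_j=C_Rw_j\delta$, with $C_R$ from (12). For $q_j>\eta$ define
$$\lambda_j^+(v,t)=b_j+a_j(1+2K^2\delta_j)\,g_j\big(t-\tau_j(\vartheta_{n,v})+\delta_j\big).$$
For the other sensors let $\lambda_j^+(v,t)=\lambda_j(\vartheta_{n,v},t)$. Write $L^+(v)$ for the corresponding likelihood, $Z_n^+(v)=L^+(v)/L^+(0)$, and $\mathbf P^+$ for the law with intensity $\lambda^+(0,\cdot)$.

Let $u,v\in\mathbb U\cap B_R$ with $|u-v|\le\delta$. By (2) and (12), $\lambda_j(\vartheta_{n,u},t)\le\lambda_j^+(v,t)$ whenever $q_j>\eta$. By (3),
$$\sum_{q_j>\eta}\int\big[\lambda_j^+(v,t)-\lambda_j(\vartheta_{n,u},t)\big]dt\le C\sum_{q_j>\eta}a_j\delta_j\le\frac{C\delta}\eta\sum_jh_jw_j\le C\sqrt\delta .$$
Consequently, with $\xi=L^+(0)/L(\vartheta_n)$,
$$\sup_{G\cap\mathbb U}Z_n\le e^{\Omega+C\sqrt\delta}\,\xi\,\max_SZ_n^+,\qquad \xi\ge e^{-C\sqrt\delta}.$$
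The second inequality implies $\mathbf P\le e^{C\sqrt\delta}\,\mathbf P^+$. Since $\mathbf E\xi\le1$, it also implies
$$\mathbf E(\ln\xi)_+\le\mathbf E(\xi-1)_+\le\mathbf E(1-\xi)_+\le C\sqrt\delta.$$
The function $\chi(z)=z/(1+z)$ satisfies $\chi(e^yz)\le\chi(z)+y_+$. We conclude that
$$\mathbf E\chi\big(\sup_{G\cap\mathbb U}Z_n\big)\le\mathbf E^+\chi\big(\max_SZ_n^+\big)+C\sqrt\delta\ln(1/\delta).$$

In the modified network, the arrival times of each sensor are shifted by a constant and remain in the observation window. The functions $f_j$ are unchanged. Uniformly in $j$, $h_j$ is multiplied by $1+o(1)$ and $q_j$ changes by $o(1)$. So the proof of Lemma 6 applies, and $(Z_n^+(v))_{v\in S}\Rightarrow(Z(v))_{v\in S}$ under $\mathbf P^+$. Letting $n\to\infty$ and then $\delta\to0$, we obtain
$$\limsup_n\mathbf E\chi\big(\sup_{G\cap\mathbb U}Z_n\big)\le\mathbf E\chi\big(\sup_{G\cap\mathbb D}Z\big).$$

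Now take finite sets $S_m$ increasing to $G\cap\mathbb D$. The last inequality and Lemma 6 give
$$\lim_m\limsup_n\mathbf E\Big[\chi\big(\sup_{G\cap\mathbb U}Z_n\big)-\chi\big(\max_{S_m}Z_n\big)\Big]=0,$$
and the bracket is nonnegative. Joint convergence of the suprema thus follows from that of the finite maxima. ∎

**Proof of Theorem 4.** Since $Z_n(\hat u_n)\ge1$, (11) gives $\mathbf P(|\hat u_n|\ge R)\le C_pR^{-p}$. By Lemma 6 and monotone convergence, (11) also holds for $Z$ on $\mathbb D$. So $Z^*$ is a.s. bounded, upper semicontinuous and tends to zero at infinity, while $Z^*(0)\ge1$. Hence $\mathcal M$ is nonempty and compact.

By tightness and $\mathcal S_1$, it suffices to consider a nonempty compact $F\subset\mathbb U$. Let $G$ be its open $\delta$-neighborhood, and let $G'$ be the interior of $B_R$. If $\hat u_n\in F$, then $\sup_{G\cap\mathbb U}Z_n\ge\sup_{G'\cap\mathbb U}Z_n$. Lemma 7 gives
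$$\limsup_n\mathbf P(\hat u_n\in F)\le\mathbf P\Big(\sup_{G\cap\mathbb D}Z\ge\sup_{G'\cap\mathbb D}Z\Big).$$
As $R\uparrow\infty$ and $\delta\downarrow0$, the events on the right decrease a.s. to $\{\mathcal M\cap F\neq\varnothing\}$. The last assertion follows from the portmanteau theorem and uniform integrability. ∎

**Proof of Proposition 1.** The claim about $1/W_n$ follows from (4). We have $r_n\to0$ because $\operatorname{diam}\Theta_n\le2$.

Let $m_j$ be the unit vector from $\vartheta_n$ towards $s_j$, chosen arbitrarily if $\rho_j=0$. The remainder $e_j(z)=\tau_j(\vartheta_n+z)-\tau_j(\vartheta_n)+\langle m_j,z\rangle$ lies between 0 and $\min(2|z|,|z|^2/(2\rho_j))$. With $N_n(z)=\sum_jh_j|\langle m_j,z\rangle|$ we therefore have
$$|H_n(\vartheta_n,\vartheta_n+z)-N_n(z)|\le\sum_jh_je_j(z)\le2\kappa_n\max\Big(\frac{|z|}{r_n},\frac{|z|^2}{r_n^2}\Big). \tag{15}$$

By assumption, $|z|\le C_1r_n\exp H_n(\vartheta_n,\vartheta_n+z)$ on $\Theta_n-\vartheta_n$. For large $n$ this set contains the sphere $|z|=3C_1r_n$. On that sphere $H_n\ge\ln3$, so $N_n\ge1$ by (15). Thus $N_n$ is a norm.

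By John's ellipsoid theorem [13] there is a matrix $\varphi_n$ with $|u|\le N_n(\varphi_nu)\le\sqrt d\,|u|$. Then $\|\varphi_n\|\le3\sqrt d\,C_1r_n$. This gives $\mathcal S_1$ with $\mathbb U=\mathbb R^d$, and $\mathcal S_2$ by (15). For $u\in\mathbb U_n$, (15) and the assumption give
$$|u|\le N_n(\varphi_nu)\le H_n(u)+C_\varepsilon e^{2\varepsilon H_n(u)}$$
for every $\varepsilon>0$, which implies $\mathcal S_3$.

Finally, (15) shows that $\int|f(u+v)-f(u)-f(v)|\,d\Pi_n\to0$ for all $u,v$. Under any limit $\Pi$, almost every $f$ is thus additive on $\mathbb Q^d$, and hence linear. ∎

## 5 Examples

In all examples $d=2$.

**Three fixed sensors.** Take the model of [11]. Then $h_j=nh$, $q_j=q\in(0,1)$ and $W_n\ge cn$. By (4), conditions $\mathcal S$ hold with $\varphi_n=n^{-1}I$ whenever $\vartheta_n$ tends to an interior point $\vartheta_0$. If $\vartheta_0$ is not a sensor, the limit is flat and
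$$\ln Z(u)=\sum_{j=1}^3Y_q^{(j)}\big(-h\langle m_j,u\rangle\big),\qquad m_j=\frac{s_j-\vartheta_0}{|s_j-\vartheta_0|}.$$
Since the sequence $\vartheta_n$ is arbitrary, we recover Theorems 1 and 2 of [11], including their uniformity.

Suppose that $m=m_1+m_2+m_3$ is not a multiple of any $m_j$. Then $n(\hat\vartheta_n-\vartheta_0)\Rightarrow\hat\zeta$, with all moments. Indeed, the jump lines cut the plane into polygons. On each polygon, $\ln Z$ equals $-\lambda_1\langle m,u\rangle$ plus an integer multiple of $2\ln(1-q)$. This function is not constant on any edge, so the maximizers are vertices. At a vertex, $\langle m,u\rangle$ is a linear combination, with nonzero coefficients, of the offsets of its two lines. Any finite collection of offsets has a joint density. Two different vertices therefore have different values a.s., and Theorem 4 applies. Some condition is needed here: if $m=0$, then $Z$ is piecewise constant.

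**A source at a sensor.** In the same model let $\vartheta_n=s_1$ be an interior point of $\Theta$, a case excluded in [11]. The rate is still $n$. Theorem 3 applies, with the first term of $\ln Z$ replaced by $Y_q^{(1)}(h|u|)$.

**Dominant signal.** Let $a_j=n$ and $b_j=o(n)$, with the source interior and away from the three sensors. Then $Z(u)=e^{-\langle m,u\rangle}$ on the polygon $\{u:\langle m_j,u\rangle\ge-\xi_j,\ j=1,2,3\}$ and $Z=0$ outside it. Here the $\xi_j$ are independent standard exponential variables.

If the three directions make angles of $120^\circ$, then $\tilde\zeta$ is the centroid of a triangle, and $\langle m_j,\tilde\zeta\rangle=\frac13(\xi_1+\xi_2+\xi_3)-\xi_j$. Since $\sum_j\langle m_j,u\rangle^2=\frac32|u|^2$, the optimal risk is explicit:
$$n^2\,\mathbf E_{\vartheta_0}|\tilde\vartheta_n-\vartheta_0|^2\longrightarrow\frac43 .$$

**Many sensors.** Place $k\to\infty$ identical sensors at equal spacing on the circle of radius $1/2$ centered at $\vartheta_0$, and let $\Theta$ be the concentric disc of radius $1/4$. Let their common information $h$ satisfy $kh\to\infty$, and let their contrast converge to $q$. Then $W\ge ckh$, and conditions $\mathcal S$ hold with $\varphi=(kh)^{-1}I$. The limit is flat, with uniformly distributed directions.

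If $q=0$, then
$$\ln Z(u)=\sqrt{8/\pi}\;B(u)-\frac4\pi|u|,$$
where $B$ is Lévy's Brownian field, arising here through Chentsov's representation [4]. If $q=1$, then $\tilde\zeta$ is the centroid of the cell containing the origin in an isotropic Poisson line tessellation.

For instance, $b_j=1$ and $a_j=k^{-1/4}$ give an efficient BE with rate $\sqrt k$. In this network $h\to0$, so no sensor can estimate its own arrival time consistently.

**Aligned sensors.** Let at least two fixed sensors stand at distinct points $(x_j,0)$ with $x_j\ne0$, and let $h_j=nh$ and $q_j=q$. Take $\Theta=[-\alpha,\alpha]\times[0,\beta]$ and $\vartheta_n=0$, so that the source is on the line of the sensors. Put $\varphi_n=\operatorname{diag}(n^{-1},n^{-1/2})$.

Since $\tau_j(z)^2-x_j^2=|z|^2-2x_jz_1$, we have $H_n(u)\ge c(|u_1|+u_2^2)$ on $\mathbb U_n$, and conditions $\mathcal S$ hold. The rates are $n$ along the line and $\sqrt n$ across it. The limit field has parabolic fronts:
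$$\ln Z(u)=\sum_jY_q^{(j)}\Big(h\,\frac{u_2^2-2x_ju_1}{2|x_j|}\Big),\qquad u_2\ge0 .$$

## 6 Discussions

The moment of emission may also be unknown, as in [2, 5]. The parameter is then $\vartheta=(z,\sigma)\in\Theta\subset\mathbb R^{d+1}$, and the arrival times are $\tau_j(\vartheta)=\sigma+|z-s_j|\in[0,1]$.

**Proposition 2.** *Suppose that $0<\rho\le|z-s_j|\le1$ on $\Theta$ for all $j$, with $\rho$ fixed. Define $w_j$ and $f_j$ from the second-order Taylor polynomial of $\tau_j$ at $\vartheta_n$. Then Theorems 1–4 hold for this model, with constants depending also on $\rho$.*

**Proof.** The form of $\tau_j$ was used in the VC property, in Lemmas 1 and 5, and in (4). The last of these served only for the final sentence of Theorem 1, which now holds with $W=\inf H(\vartheta,\vartheta')/|\vartheta-\vartheta'|$. The sets $E(\vartheta)$ are given by $t\ge\sigma$ and $(t-\sigma)^2\ge|z-s_j|^2$, so (V1) applies.

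Lemma 1 is needed only for $\vartheta_1\in\Theta$ and for compact $A$ within distance $\rho/2$ of $\Theta$. Take $\vartheta_1$ as the origin, put $\Delta_j=\sigma+|z-s_j|-|s_j|$, and let $\vartheta^*\in A$ have the largest time coordinate $\sigma^*$. If $|s_j|<\sigma^*$, then $\Delta_j(\vartheta^*)\ge\rho/2$ and $\sup_A|\Delta_j|\le C$. These sensors contribute at most $CH(\vartheta^*,0)/\rho$. For the others,
$$\Delta_j\cdot\big(|z-s_j|+|s_j|-\sigma\big)=|z|^2-\sigma^2-2\langle z,s_j\rangle+2\sigma|s_j| .$$
The second factor lies in $[\rho/2,C]$. As functions of $j$, the right sides span a space of dimension at most $d+2$, and the determinant argument applies.

For Lemma 5, take $\vartheta_n$ as the origin. Let $m_j=s_j/|s_j|$, and let $z_\perp$ be the component of $z$ orthogonal to $m_j$. For small $z$,
$$\Delta_j=\sigma-\langle m_j,z\rangle+\frac{|z_\perp|^2}{|z-s_j|+|s_j|-\langle m_j,z\rangle}.$$
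The denominator is $2|s_j|(1+o(1))$ as $z\to0$, uniformly in $j$. Each $f_j$ is a convex quadratic polynomial vanishing at 0 with $\max_{B_1}|f_j|=1$, so $f_j\in\mathcal F$. It follows that $\Delta_j(\varphi_nu)=w_j(f_j(u)+o(1))$, uniformly in $j$ and on bounded sets. With Lemma 1 and the convexity of $\Delta_j$, this gives Lemma 5. Since $\Psi$ is Lipschitz in the values $f(u_i)$, the main term of (14) changes by $o(1)$. The remaining arguments are unchanged. ∎

Several questions remain. When the limit is not flat, Theorem 3 gives the law of the BE, but we do not claim that the BE is locally minimax. For some networks no matrix satisfies conditions $\mathcal S$, for example when a position cannot be distinguished from its mirror image. Theorem 1 still applies to them, but we have no limit law. Finally, the levels $a_j$ are known here and do not depend on the source. Attenuation with distance would add a regular component to the likelihood, and it would be interesting to describe how it combines with the jumps in a large network.
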